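# Matrix Completion from k-Wise Independently Sampled Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Yi and Zhang showed that a low-rank matrix can be completed even when its columns are sampled in an arbitrarily dependent way, provided that a few columns are observed in full. We ask how much independence can replace the full columns. Suppose that the sampling patterns of any $k$ columns are independent, and let $q=\lfloor k/2\rfloor$. For $n\times n$ matrices of rank $r$ and incoherence $\mu\ge2$ with $\mu r\le n^{1/(2q)}$, we show that $\Theta(\min\{n,\ \mu r\,q\,(nr)^{1/q}\})$ entries per column are necessary and sufficient for exact recovery. Nuclear norm minimization attains this bound. For unrestricted rank, we determine the sample complexity up to a logarithmic factor when $k\le7$, and its exponent up to a factor of two for larger $k$. The main tool is a deterministic recovery criterion that can be verified from moments of order $2q$.

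## 1 Introduction

Matrix completion asks for an unknown low-rank matrix $M\in\mathbb R^{m\times n}$, where $m\le n$, given its entries on a set $\mathcal O\subset[m]\times[n]$. The classical theory assumes that the entries are sampled independently. Under this assumption, $O(\mu r\ln n)$ entries per column determine a square matrix of rank $r$ and incoherence $\mu$, and this is optimal (Candès and Tao, 2010; Yan et al., 2026).

Wan et al. (2018) removed all independence between columns. In their model each column is sampled uniformly, but the joint law of the columns is arbitrary. They recover $M$ from $O(\mu r\ln n)$ entries per column together with $O(\mu r\ln 2r)$ fully observed columns. The full columns cannot simply be dropped, since all other columns might be observed in the same few rows.

Thus either full independence or a few full columns suffices. This raises a question: *if no column is fully observed, how much independence between columns is needed?* We study the models between the two extremes, in which any $k$ columns are sampled independently.

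Let $q=\lfloor k/2\rfloor$. For square matrices with $\mu\ge 2$ and $\mu r\le n^{1/(2q)}$, and for a small constant failure probability, the required number of entries per column is
$$\Theta\Big(\min\big\{n,\ \mu r\,q\,(nr)^{1/q}\big\}\Big),$$
with absolute constants. This formula and its extensions have four consequences.

1. For square matrices, three-wise independence still requires a constant fraction of all entries. Four-wise independence requires only $\Theta(n^{3/2})$ entries when $\mu r$ is bounded.
2. For every rank, $\mu r\,\mathrm{polylog}(n)$ entries per column suffice when $k=\Omega(\ln n/\ln\ln n)$. This much independence is necessary unless a constant fraction of the matrix is observed.
3. For wide matrices with $n\ge m^2r$, pairwise independence suffices with $O(\mu^2r^2+\mu r\ln n)$ entries per column.
4. Adding up to $\mu r/8$ random full columns does not change the order of the threshold.

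The lower bound comes from a single row that is poorly observed. The main task is to show that dependence can do no worse, although only $2q$ moments of the sample are under control.

## 2 Related Work

We review three lines of work.

**Independent Sampling.** Candès and Recht (2009) proved exact recovery by nuclear norm minimization. Their bound was improved by Candès and Tao (2010), Gross (2011) and Recht (2011). Under standard incoherence, Chen (2015) obtained $O(\mu r\ln^2n)$ entries per column, and Yan et al. (2026) obtained $O(\mu r\ln n)$. Our Theorem 3 uses the golfing scheme of Gross with the norms of Chen, and retains Chen's bound with $k=O(\ln n)$. Our Theorem 1 needs a different argument.

**Dependent and Deterministic Sampling.** The closest model is that of Wan et al. (2018), which is the case $k=1$ supplemented by full columns. Combinatorial conditions for completing *generic* matrices were given by Pimentel-Alarcón et al. (2016) and Garamvölgyi et al. (2025). They do not cover every incoherent matrix.

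The closest result to our deterministic criterion is due to Bhojanapalli and Jain (2014), who study expander patterns. They assume that the singular vectors are nearly isotropic on every index set of a given size, which does not follow from incoherence. Burnwal and Vidyasagar (2020) identified a gap in their exact recovery proof; see also Lee et al. (2023). We require isotropy only on the observed sets, together with an averaged condition, and give a separate proof. It uses a familiar expander argument that enlarges a small exceptional set until the remainder is well behaved (e.g., Alon and Kahale, 1997).

**Limited Independence.** Deriving tail bounds from matching moments is classical (Schmidt et al., 1995). Alon and Nussboim (2008) studied random graphs with $k$-wise independent edges. Benjamini et al. (2012) and Peled et al. (2011) estimated the largest probability that $k$-wise independent bits all take a given value, including the parity effect in $k$. Our Lemma 3 is a form of their estimate. We are not aware of earlier matching bounds for matrix completion under limited independence.

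## 3 Main Results

We describe the model and the algorithm, and then state the guarantees.

### 3.1 The Observation Model and the Algorithm

Let $M=U\Sigma V^T$ be a compact SVD of rank $r$, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U$ and $V$. Write $K=\mu r$. The matrix is *$\mu$-incoherent* if
$$\|u_i\|^2\le K/m,\qquad \|v_j\|^2\le K/n\qquad\text{for all }i,j.$$
We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$, with or without subscripts, denote positive absolute constants.

Let $A\in\{0,1\}^{m\times n}$ be the indicator of $\mathcal O$. A *$k$-wise independent scheme with $s$ entries per column* is a law of $A$ under which the entries of any $k$ columns are independent Bernoulli variables of mean $p=s/m\le1$. Thus $s$ is the expected number of observations in a column. The scheme may be chosen with knowledge of $M$.

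The algorithm is the usual convex program, which needs no knowledge of the scheme:
$$\hat M=\arg\min\big\{\|X\|_*:\ X_{ij}=M_{ij}\text{ for all }(i,j)\in\mathcal O\big\}.\tag{1}$$
We say that (1) recovers $M$ if $M$ is its unique solution.

### 3.2 Theoretical Guarantees

**Theorem 1.** *Let $M$ be $\mu$-incoherent of rank $r$, let $\delta\in(0,1/2)$, and let $q\ge1$ be an integer with $2q\le k$. Under every $k$-wise independent scheme, (1) recovers $M$ with probability at least $1-\delta$, provided that*
$$s\ge C\max\left\{\frac mn Kq\Big(\frac{mr}{\delta}\Big)^{1/q},\ \ K\ln\frac n\delta,\ \ \frac{K^2q}{\delta^{1/q}}\Big(1+m^{1/(2q)}\sqrt{\frac mn}\Big)\right\}.\tag{2}$$

The first term is necessary for every algorithm.

**Theorem 2.** *Let $\mu\ge2$, $K\le m$, $\delta\le1/100$, and let $q$ be an integer with $1\le q\le\ln(mr/\delta)$. Suppose that*
$$s\le\min\left\{\frac m2,\ \ c\,\frac mn Kq\Big(\frac{mr}{\delta}\Big)^{1/q}\right\}.$$
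*Then there is a $(2q+1)$-wise independent scheme under which every algorithm fails, with probability greater than $\delta$, on some $\mu$-incoherent matrix of rank $r$. This remains true if the algorithm knows the scheme and also receives $d\le K/8$ full columns, drawn uniformly and independently of $A$.*

Let $s^*$ be the infimum of those $s$ for which some algorithm succeeds with probability at least $1-\delta$, for every $k$-wise independent scheme and every $\mu$-incoherent matrix of rank $r$.

**Corollary 1.** *Let $m=n$, $\mu\ge2$, $\delta\le1/100$, $k\ge2$ and $q=\lfloor k/2\rfloor$. If $\mu r\le n^{1/(2q)}$, then*
$$s^*=\Theta\Big(\min\big\{n,\ \mu r\,q\,(nr/\delta)^{1/q}\big\}\Big).$$

Indeed, the first term of (2) dominates the second because $\ln x\le qx^{1/q}$. It dominates the third, up to a factor of two, because $K\le n^{1/(2q)}$. Theorem 2 applies because $2\le n^{1/(2q)}$ implies $q\le\ln n$.

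Taking $q=1$ and $n\ge m^2r$ in Theorem 1 gives the claim about wide matrices in the introduction. The next theorem removes the quadratic term in $K$.

**Theorem 3.** *Let $M$ be $\mu$-incoherent of rank $r$ and let $\delta\in(0,1/2)$. Let $g$ be an integer with $1\le g\le\ln(n/\delta)$ and $\max\{2g,4g-6\}\le k$. Under every $k$-wise independent scheme, (1) recovers $M$ with probability at least $1-\delta$, provided that*
$$s\ge CKg\,(nr/\delta)^{1/g}\ln(n/\delta).$$

For $k\le7$ we may take $g=\lfloor k/2\rfloor$. For square matrices of every rank, this matches Theorem 2 up to one logarithm. For larger $k$, we may take $g=\lfloor(k+6)/4\rfloor$ as long as this is at most $\ln(n/\delta)$, and the exponent is then at most twice that of Theorem 2. In particular, the two theorems place the threshold for $s=K\,\mathrm{polylog}(n)$ at $k=\Theta(\ln n/\ln\ln n)$.

## 4 Analysis

We prove the theorems from five lemmas, whose proofs are in Appendix A. Throughout, $\circ$ is the entrywise product and
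$$\tilde A=A/p-\mathbf 1\mathbf 1^T,\qquad H_\perp=(I-UU^T)H(I-VV^T),\qquad P_TH=H-H_\perp .$$
The range of $P_T$ is the tangent space $T$. The subgradient inequality for the nuclear norm gives
$$\|M+H\|_*\ge\|M\|_*+\langle UV^T,H\rangle+\|H_\perp\|_* .$$
Hence (1) recovers $M$ whenever
$$|\langle UV^T,H\rangle|<\|H_\perp\|_*\quad\text{for every }H\ne0\text{ that vanishes on }\mathcal O.\tag{3}$$

### 4.1 Proof of Theorem 1

The first lemma is a standard moment bound.

**Lemma 1.** *Let $S=\sum_jX_j$, where the $X_j$ are centered, $2q$-wise independent, symmetric $D\times D$ matrices with $\|X_j\|\le L$ and $\|\sum_j\mathrm EX_j^2\|\le\sigma^2$. With probability at least $1-\delta$,*
$$\|S\|\le4(D/\delta)^{1/(2q)}\max\{\sigma\sqrt q,\ Lq\}.$$
*The same holds with $D=1$ for vectors satisfying $\|X_j\|\le L$ and $\sum_j\mathrm E\|X_j\|^2\le\sigma^2$.*

The second is the deterministic criterion. Define
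$$B_i=\sum_j\tilde A_{ij}v_jv_j^T,\qquad B'_j=\sum_i\tilde A_{ij}u_iu_i^T .$$

**Lemma 2.** *Let $\gamma=1/80$, and let $M$ be $\mu$-incoherent with $K\le\gamma m$. Then (1) recovers $M$ if*

- *(a) $\|B_i\|\le\gamma$ and $\|B'_j\|\le\gamma$ for all $i,j$;*
- *(b) $\|\tilde A\|\le\gamma\sqrt{mn}/K$;*
- *(c) $\sum_i\|B_iu_i\|^2+\sum_j\|B_j'v_j\|^2\le\gamma^2$.*

Since $s\le m$, condition (2) gives $K\le\gamma m$. We verify (a)–(c) through five events, each failing with probability at most $\delta/5$. Note that any $k$ distinct entries of $A$ are independent.

*Condition (a).* The sum $B_i$ satisfies Lemma 1 with $D=r$ and $L=\sigma^2=K/(np)$. Apply the lemma with failure probability $\delta/(5m)$. The first term of (2) says that $np\ge CKq(mr/\delta)^{1/q}$, so $\|B_i\|\le\gamma$ for all $i$.

The summands of $B_j'$ lie in one column and are fully independent. By Bernstein's inequality (Lemma 6) with $L=\sigma^2=K/s$, the second term of (2) gives $\|B_j'\|\le\gamma$ for all $j$.

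*Condition (b).* Except with probability $ne^{-s/3}\le\delta/5$, every column has at most $2s$ observed entries. Let $z_j$ be column $j$ of $\tilde A$ if that column has at most $2s$ observed entries, and let $z_j=0$ otherwise. Then
$$\|z_j\|^2\le 2s/p^2+m\le3m/p,\qquad \mathrm Ez_jz_j^T\preceq I/p .$$
Apply Lemma 1 to $X_j=z_jz_j^T-\mathrm Ez_jz_j^T$ with $D=m$, $L=3m/p$ and $\sigma^2=3mn/p^2$. On the intersection of these two events,
$$\frac{K^2\|\tilde A\|^2}{mn}\le\frac{K^2}{s}\left(1+12q\Big(\frac{5m}{\delta}\Big)^{1/(2q)}\sqrt{\frac mn}\right).$$
By the third term of (2), this is at most $\gamma^2$.

*Condition (c).* The vector formed by all $B_iu_i$ and $B'_jv_j$ is
$$\sum_{i,j}\tilde A_{ij}\langle u_i,v_j\rangle\,(e_i\otimes v_j,\ e_j\otimes u_i).$$
Each summand has norm at most $2K/s$. Since $\sum_{i,j}\langle u_i,v_j\rangle^2=r$, we may take $\sigma^2=2rK/s$. The vector case of Lemma 1 and the bound $s\ge CK^2q\delta^{-1/q}$ give (c).

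Lemma 2 completes the proof. ∎

### 4.2 Proof of Theorem 2

**Lemma 3.** *Let $p\le1/2$ and $\lambda=Np\ge144q$. There are $N$ Bernoulli$(p)$ bits that are $(2q+1)$-wise independent and are all zero with probability at least $(c_0q/\lambda)^q$.*

*The matrices.* Choose $r$ disjoint blocks of $N=\lceil n/K\rceil\le2n/K$ columns. They fit because $r\le K/2$. Let the columns of $V$ be their normalized indicators. Define $U_0$ in the same way from $r$ disjoint blocks of $\lfloor m/r\rfloor>m/(2r)$ rows. Put
$$M=(U_0+\epsilon\,\Xi)V^T,$$
where $\Xi$ has independent entries uniform on $[-1,1]$. The rows of $U_0$ have squared norm strictly below $K/m$. Therefore, for small enough $\epsilon>0$, every such $M$ has rank $r$ and is $\mu$-incoherent.

*The scheme.* Put $x=(mr/\delta)^{1/q}\ge e$. Then $\lambda=Np\le2cqx$. We claim that $N$ bits of mean $p$ can be $(2q+1)$-wise independent and all zero with probability
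$$\rho\ge8x^{-q}=8\delta/(mr).$$
If $\lambda\ge144q$, this follows from Lemma 3 when $c\le c_0/16$. Otherwise $\lambda\le q\min\{144,2cx\}\le(q/4)\ln x$ for small enough $c$. Fully independent bits then give $\rho\ge e^{-2\lambda}\ge x^{-q/2}\ge8x^{-q}$, since $x^q\ge64$.

Use an independent copy of these bits for each pair consisting of a row and a column block. Sample the remaining entries independently. The resulting scheme is $(2q+1)$-wise independent.

*Failure.* The full columns meet at most $rdN/n\le r/4$ blocks in expectation. With probability at least $1/2$, they therefore miss at least $r/2$ blocks. Hence, with probability at least
$$\tfrac12\big(1-(1-\rho)^{mr/2}\big)\ge\tfrac12(1-e^{-4\delta})>\delta,$$
some row $i$ has no observed entry in some block $b$. Given such a pattern, $\Xi_{ib}$ is continuous and independent of the data, so any algorithm errs almost surely. Averaging over $\Xi$ yields a fixed matrix on which it fails with probability greater than $\delta$. ∎

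### 4.3 Proof of Theorem 3

**Lemma 4.** *If $2g\le k$ and $s\ge CKg(nr/\delta)^{1/g}$, then with probability at least $1-\delta/3$ we have $\|A\circ W\|_F^2\ge\frac p2\|W\|_F^2$ for all $W\in T$.*

Let $p'=1-(1-p)^{1/g}\ge p/g$. Given $A$, draw $(A^1_{ij},\dots,A^g_{ij})$ independently for each entry, from the law of $g$ independent Bernoulli$(p')$ bits conditioned on their maximum being $A_{ij}$. Each $A^t$ is supported on $\mathcal O$. Within any $k$ columns, all the variables $A^t_{ij}$ are independent Bernoulli$(p')$. Define the golfing sequence
$$W_0=UV^T,\qquad X_t=(A^t/p'-\mathbf 1\mathbf 1^T)\circ W_{t-1},\qquad W_t=-P_TX_t .$$

**Lemma 5.** *Let $\theta=K/(mp')$ and $\Lambda\ge\max\{1,\ln n\}$, with $\theta\Lambda\le1$. Put $\varepsilon=C_1\sqrt{\theta\Lambda}$. If all the $A^t_{ij}$ are fully independent, then*
$$\mathrm E\|X_t\|^{2h}\le\varepsilon^{2th}\quad(1\le h\le\Lambda),\qquad\quad \mathrm E\|W_g\|_F^2\le r\varepsilon^{2g}.$$

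Take $\Lambda=\ln(n/\delta)$. By the assumption on $s$, we have $\varepsilon^2\le c(\delta/n)^{1/g}$, where $c$ is as small as we wish.

We transfer Lemma 5 to our scheme by counting columns. Each monomial in an entry of $W_t$ involves at most $t$ columns. An entry of $X_tX_t^T$ is a sum of terms $(X_t)_{ij}(X_t)_{i'j}$, in which both factors from $A^t$ lie in column $j$. Its monomials therefore involve at most $2t-1$ columns.

Let $h=\lceil g/t\rceil$. Each monomial of $\operatorname{tr}(X_tX_t^T)^h$ involves at most $(2t-1)h$ columns. If $t=g$, this number is $2g-1$. If $t<g$, then $h\ge2$ and $th\le g+t-1\le2g-2$, so it is at most $4g-6$. In both cases the trace has the same expectation as under full independence. Thus
$$\Pr\{\|X_t\|>4^{-t}\}\le m(4\varepsilon)^{2th}\le m(4\varepsilon)^{2g}.$$
The sum over $t\le g$ is at most $g(16c)^g\delta\le\delta/3$. Similarly, the monomials of $\|W_g\|_F^2$ involve at most $2g$ columns, so
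$$\Pr\{\|W_g\|_F^2>p/8\}\le8r\varepsilon^{2g}/p\le8m\varepsilon^{2g}\le\delta/3 .$$

Suppose that none of these events occurs and that the conclusion of Lemma 4 holds. The matrix $Y=\sum_{t\le g}(W_{t-1}+X_t)$ is supported on $\mathcal O$. It satisfies $P_TY=UV^T-W_g$ and $\|Y_\perp\|\le1/3$.

Let $H\ne0$ vanish on $\mathcal O$. Lemma 4 gives $\|P_TH\|_F\le\sqrt{2/p}\,\|H_\perp\|_*$, so $H_\perp\neq0$. From $\langle Y,H\rangle=0$ we obtain
$$|\langle UV^T,H\rangle|\le\|W_g\|_F\|P_TH\|_F+\tfrac13\|H_\perp\|_*\le\tfrac56\|H_\perp\|_* .$$
This proves (3). ∎

## 5 Conclusion

We have determined how much independence between columns replaces fully observed columns. For square matrices with $\mu\ge2$ and $\mu r\le n^{1/(2q)}$, the cost is $\Theta(\min\{n,\mu r q(nr)^{1/q}\})$ entries per column, and nuclear norm minimization is optimal up to an absolute constant.

For larger rank and $k\ge8$, a gap of up to a factor of two in the exponent remains. For square matrices of any rank, Lemma 4 shows that $M$ is already an isolated rank-$r$ completion at a constant multiple of the rate in Theorem 2. We do not know whether exact recovery is always possible at that rate.

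## Appendix A. Supplementary Analysis

We state two known inequalities and then prove the lemmas.

### A.1 Supporting Theorems

In both results, $S=\sum_jX_j$ has fully independent centered summands with $\|X_j\|\le L$.

**Lemma 6** (Tropp, 2015, Theorem 6.1.1 and Lemmas 3.5.1, 6.6.2). *Suppose that the $X_j$ are $D_1\times D_2$ matrices and $\|\mathrm ESS^T\|,\|\mathrm ES^TS\|\le\sigma^2$. Then*
$$\Pr\{\|S\|\ge z\}\le(D_1+D_2)\exp\Big(-\frac{z^2/2}{\sigma^2+Lz/3}\Big).$$
*If they are symmetric of size $D$, then $\mathrm E\operatorname{tr}e^{\theta S}\le De^{\theta^2\sigma^2}$ for $|\theta|\le1/L$.*

**Lemma 7** (Pinelis and Sakhanenko, 1986). *Suppose that the $X_j$ lie in a Hilbert space and $\sum_j\mathrm E\|X_j\|^2\le\sigma^2$. Then $\mathrm E\cosh(\theta\|S\|)\le e^{\theta^2\sigma^2}$ for $0\le\theta\le1/L$.*

### A.2 Proof of Lemma 1

Each term in the expansion of $\operatorname{tr}S^{2q}$ involves at most $2q$ summands, so its expectation is the same as under full independence. Take $\theta=\min\{1/L,\sqrt q/\sigma\}$. The inequality $x^{2q}\le(2q)!\,\theta^{-2q}\cosh(\theta x)$ and Lemma 6 give
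$$\mathrm E\operatorname{tr}S^{2q}\le D(2q/\theta)^{2q}e^q\le D\big(4\max\{\sigma\sqrt q,Lq\}\big)^{2q}.$$
Markov's inequality finishes the proof. For vectors, use $\|S\|^{2q}$ and Lemma 7 instead. ∎

### A.3 Proof of Lemma 2

The difficulty is that $H_\perp$ may be concentrated on a few rows and columns. We delete those on which it exceeds a level $t$, bound $P_TH$ on what remains, and integrate over $t$.

**Step 1: consequences of (b).** For vectors $f_i,h_j$ in any Euclidean space,
$$\Big|\sum_{i,j}\tilde A_{ij}\langle f_i,h_j\rangle\Big|\le\frac{\gamma\sqrt{mn}}K\Big(\sum_i\|f_i\|^2\Big)^{1/2}\Big(\sum_j\|h_j\|^2\Big)^{1/2}.\tag{4}$$
Write $\overline x$ for the average of the coordinates of $x$. For $x\in\mathbb R^m$ and $y\in\mathbb R^n$, it follows that
$$\frac{x^TAy}{pmn}\le\overline x\,\overline y+\frac\gamma{2K}\big(\overline{x^2}+\overline{y^2}\big).\tag{5}$$

**Step 2: closed sets.** A *line* is a row or a column. Give each row mass $1/m$ and each column mass $1/n$. Write $w_\ell$ for the mass of a line and $w(S)$ for that of a set of lines. Call $S$ *closed* if

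- each row outside $S$ has at most $pn/(40K)$ observed entries in the columns of $S$, and
- each column outside $S$ has at most $pm/(40K)$ observed entries in the rows of $S$.

Adding violating lines to $S$ one at a time produces its smallest closed superset $\mathrm{cl}(S)$, which is monotone in $S$. We claim that
$$w(S)\le\frac1{160K}\quad\Longrightarrow\quad w(\mathrm{cl}(S))\le2w(S).\tag{6}$$
Let $z_0=w(S)$, and let $z$ be the mass at some stage of the process. Count the observed entries whose row and column both belong to the current set, and divide by $pmn$. Each added line $\ell$ contributes at least $w_\ell/(40K)$. Applying (5) to indicator vectors gives
$$\frac{z-z_0}{40K}\le\frac{z^2}4+\frac z{160K}.$$
If $z\le1/(40K)$, this implies $z\le2z_0\le1/(80K)$. One more line adds at most $1/m\le1/(80K)$, so the next mass is again at most $1/(40K)$. Claim (6) follows by induction.

**Step 3: level sets.** Let $H\ne0$ vanish on $\mathcal O$, and put $\nu=\|H_\perp\|_*$. Assume for now that $\nu>0$. Write
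$$P_TH=aV^T+Ub^T,\qquad a=HV,\quad b=(I-VV^T)H^TU,$$
and let $a_i,b_j$ be the rows of $a,b$. Then $\sum_jv_jb_j^T=0$.

Given an SVD $H_\perp=\sum_l\sigma_lx_ly_l^T$, define
$$\alpha_i=m\sum_l\sigma_lx_l(i)^2,\qquad\beta_j=n\sum_l\sigma_ly_l(j)^2 .$$
Then $\overline\alpha=\overline\beta=\nu$, and Cauchy–Schwarz gives $(H_\perp)_{ij}^2\le\alpha_i\beta_j/(mn)$.

Set $\tau=320K\nu$. For $t\ge\tau$, let $S_t$ be the closure of the set of rows with $\alpha_i>t$ and columns with $\beta_j>t$. That set has mass at most $2\nu/t\le1/(160K)$, so (6) applies. The sets $S_t$ decrease with $t$, are right-continuous in $t$, and are eventually empty. Let
$$\zeta_\ell=\min\{t\ge\tau:\ell\notin S_t\}.$$
By (6),
$$w(S_\tau)\le\frac1{80K},\qquad\sum_\ell w_\ell(\zeta_\ell-\tau)=\int_\tau^\infty w(S_t)\,dt\le4\nu.\tag{7}$$
Below, $i$ always denotes a row and $j$ a column. Define
$$e_t=\sum_{i\notin S_t}\|a_i\|^2+\sum_{j\notin S_t}\|b_j\|^2,\qquad \mathcal E=\int_\tau^\infty e_t\,\frac{dt}{t^2}=\sum_i\frac{\|a_i\|^2}{\zeta_i}+\sum_j\frac{\|b_j\|^2}{\zeta_j},$$
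and let $\Gamma=\sum_{j\in S_\tau}\|v_j\|\|b_j\|$. By Cauchy–Schwarz and (7),
$$\Gamma^2\le\mathcal E\,K\sum_{\ell\in S_\tau}w_\ell\zeta_\ell\le\mathcal E\Big(4K\nu+\frac\tau{80}\Big)=\frac{\tau\mathcal E}{40}.\tag{8}$$

**Step 4: bounding $\mathcal E$.** Since $H$ vanishes on $\mathcal O$,
$$Q_t:=\frac1p\sum_{i,j\notin S_t}A_{ij}\big(\langle a_i,v_j\rangle+\langle u_i,b_j\rangle\big)^2=\frac1p\sum_{i,j\notin S_t}A_{ij}(H_\perp)_{ij}^2 .$$
We bound the first expression from below. Condition (a) and the closedness of $S_t$ give, for each $i\notin S_t$,
$$\frac1p\sum_{j\notin S_t}A_{ij}\langle a_i,v_j\rangle^2\ge\Big(1-\gamma-\frac1{40}\Big)\|a_i\|^2 .$$
The same holds for columns. The cross term of $Q_t$ is
$$2\sum_{i,j\notin S_t}(\tilde A_{ij}+1)\,\langle a_iu_i^T,\ v_jb_j^T\rangle .$$
By (4) and incoherence, the part containing $\tilde A$ is at most $\gamma e_t$ in absolute value. The other part is at most $2\sqrt{e_t}\,\Gamma\le e_t/4+4\Gamma^2$ in absolute value, because
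$$\Big\|\sum_{i\notin S_t}a_iu_i^T\Big\|_F\le\sqrt{e_t},\qquad\Big\|\sum_{j\notin S_t}v_jb_j^T\Big\|_F=\Big\|\sum_{j\in S_t}v_jb_j^T\Big\|_F\le\Gamma .$$
Therefore
$$Q_t\ge0.7\,e_t-4\Gamma^2.\tag{9}$$

For the upper bound, lines outside $S_t$ have $\alpha_i,\beta_j\le t$. Hence (5) gives
$$Q_t\le\nu^2+\frac\gamma{2K}\Big(\frac1m\sum_{\alpha_i\le t}\alpha_i^2+\frac1n\sum_{\beta_j\le t}\beta_j^2\Big).$$
Integrate both bounds against $dt/t^2$ on $[\tau,\infty)$. Using (8) and $\int_\alpha^\infty\alpha^2t^{-2}dt=\alpha$, we obtain
$$0.6\,\mathcal E\le\frac{\nu^2}\tau+\frac{\gamma\nu}K=\frac\nu{64K},\qquad\text{so}\qquad\mathcal E\le\frac\nu{36K}.\tag{10}$$

If instead $\nu=0$, the argument for (9) applies with the empty set in place of $S_t$ and with $\Gamma=0$. It gives $a=b=0$, and hence $H=0$. So this case does not occur.

**Step 5: conclusion.** Let $Z=\tilde A\circ(UV^T)$. Applying (4) with $f_i=x_iu_i$ and $h_j=y_jv_j$, for unit vectors $x,y$, gives $\|Z\|\le\gamma$. The matrix $UV^T+Z$ is supported on $\mathcal O$, so it is orthogonal to $H$. Thus
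$$-\langle UV^T,H\rangle=\sum_i\langle B_iu_i,a_i\rangle+\sum_j\langle B_j'v_j,b_j\rangle+\langle Z,H_\perp\rangle.\tag{11}$$
Split each $\zeta_\ell$ as $\tau+(\zeta_\ell-\tau)$. Condition (c) controls the first part, while (a), incoherence and (7) control the second:
$$\sum_i\zeta_i\|B_iu_i\|^2+\sum_j\zeta_j\|B'_jv_j\|^2\le\tau\gamma^2+4\gamma^2K\nu=324\gamma^2K\nu .$$
By Cauchy–Schwarz and (10), the two sums in (11) total at most $3\gamma\nu$ in absolute value. The last term is at most $\gamma\nu$. Hence $|\langle UV^T,H\rangle|\le\nu/20$, which proves (3). ∎

### A.4 Proof of Lemma 3

Draw a size $X$ from a law $\pi$ on $\{0,\dots,N\}$, and set a uniformly random subset of $X$ bits to one. Any $l$ given bits are all one with probability $\mathrm E\binom Xl/\binom Nl$. It therefore suffices that $\pi$ have the same first $2q+1$ moments as $\mathrm{Bin}(N,p)$, and enough mass at zero.

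Let $h=\lceil\sqrt{\lambda/q}\,\rceil$. For $0\le y<h$ and $0\le l\le2q$, define the distinct integers $x_{y,l}=\lceil\lambda\rceil+y+lh$. They satisfy
$$\lambda\le x_{y,l}\le\lambda+6\sqrt{q\lambda}\le3\lambda/2\le3N/4 .$$
Fix $y$ and interpolate at $x_{y,0},\dots,x_{y,2q},N$. Every polynomial $f$ of degree at most $2q+1$ satisfies
$$f(0)=\sum_lL_{y,l}f(x_{y,l})+L_y^*f(N).$$
Here $L^*_y=\prod_l\frac{-x_{y,l}}{N-x_{y,l}}$ is negative, because it has an odd number of negative factors. The other coefficients obey
$$|L_{y,l}|\le\frac{4\,(3\lambda/(2h))^{2q}}{l!\,(2q-l)!}\le\frac{4\,(3\lambda/h)^{2q}}{(2q)!}\le4\Big(\frac{17\lambda}q\Big)^q .$$
Writing $\Delta_x$ for the point mass at $x$, define
$$\pi=\mathrm{Bin}(N,p)+\frac\rho h\sum_{y}\Big(\Delta_0-\sum_lL_{y,l}\Delta_{x_{y,l}}-L_y^*\Delta_N\Big).$$
This signed measure has total mass one, the required moments, and mass at least $\rho$ at zero. It can be negative only at a point $x=x_{y,l}$.

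At such a point, Stirling's formula and $\mathrm{KL}(a\|p)\le(a-p)^2/(p(1-p))$ give
$$\Pr\{\mathrm{Bin}(N,p)=x\}\ge\frac{e^{-N\,\mathrm{KL}(x/N\|p)}}{\sqrt{8x}}\ge\frac{e^{-72q}}{\sqrt{12\lambda}} .$$
Since $h\ge\sqrt{\lambda/q}$ and $4\sqrt{12q}\le14^q$, the measure $\pi$ is nonnegative for $\rho=(c_0q/\lambda)^q$ with $c_0=e^{-72}/238$. ∎

### A.5 Proof of Lemma 4

Let $F_{ij}=P_T(e_ie_j^T)$. Then $\|F_{ij}\|_F^2\le2K/m$, and $\sum_{i,j}F_{ij}\otimes F_{ij}$ is the identity on $T$. Apply Lemma 1, with $q=g$, to
$$S=\sum_{i,j}\tilde A_{ij}F_{ij}\otimes F_{ij},\qquad D=\dim T\le2nr,\qquad L=\sigma^2=2K/s .$$
With probability at least $1-\delta/3$, it gives $\|S\|\le1/2$. The claim follows from $p^{-1}\|A\circ W\|_F^2=\|W\|_F^2+\langle W,SW\rangle$ for $W\in T$. ∎

### A.6 Proof of Lemma 5

Put $\kappa=K/m$. Let $\Phi(W)$ be the least $\phi$ such that every entry of $W$ is at most $\kappa\phi$ in absolute value, and every row and column has norm at most $\sqrt\kappa\,\phi$. Incoherence gives $\Phi(W_0)\le1$.

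Fix $W$ with $\Phi(W)\le1$, and let $X=(A^t/p'-\mathbf 1\mathbf 1^T)\circ W$. Define
$$R=\max\Big\{\|X\|,\ \ \max_i\frac{\|e_i^TXV\|}{\sqrt\kappa},\ \ \max_j\frac{\|U^TXe_j\|}{\sqrt\kappa}\Big\}.$$
Each of these $1+m+n$ quantities is the norm of a sum satisfying Lemma 6 with $L=\sigma^2=\kappa/p'=\theta$. Hence
$$\Pr\{R\ge z\}\le6n^2\exp\Big(-\frac{z^2}{2\theta(1+z/3)}\Big).$$
Integrating this tail, and using $h\le\Lambda$ and $\theta\Lambda\le1$, gives $\mathrm E(3R)^{2h}\le\varepsilon^{2h}$ for a suitable $C_1$.

Now $P_TX=UU^TX+XVV^T-UU^TXVV^T$. Each of its entries is at most $3\kappa R$ in absolute value, and each row and column has norm at most $2\sqrt\kappa R$. Thus both $\|X\|$ and $\Phi(P_TX)$ are at most $3R$. Conditioning on $W_{t-1}$ and using induction, we obtain
$$\mathrm E\,\Phi(W_t)^{2h}\le\varepsilon^{2th},\qquad\mathrm E\|X_t\|^{2h}\le\varepsilon^{2th}.$$

Finally, for any fixed $W$,
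$$\mathrm E\|P_TX\|_F^2\le\frac1{p'}\sum_{i,j}W_{ij}^2\,\|P_T(e_ie_j^T)\|_F^2\le2\theta\|W\|_F^2\le\varepsilon^2\|W\|_F^2 .$$
Since $\|W_0\|_F^2=r$, this gives $\mathrm E\|W_g\|_F^2\le r\varepsilon^{2g}$. ∎
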